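# The Price of Quantization and Pruning without Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free compression replaces the training set by an adversarial generator. We bound what this replacement costs.

Suppose that, on every dataset, some method can compress every bounded reweighting of a layer to $k$ neurons, $k$ bits or $k$ continuous parameters with root mean squared error $\epsilon$. For any integers $K,n\ge1$, we construct without data $n$ pruned layers of width $O(Kk)$. On every data distribution their average mean squared error is $O\big(\frac{\epsilon^2}{K}(1+\frac Dn)\big)$, where $D$ is the KL divergence of the data from a reference noise distribution. For $D\le Kk$, no pruning method has a better worst-case bound. Under an analogous hypothesis, binary quantization pays the same factor $1+D/n$ if a fixed fraction of the weights may stay in full precision. The upper bounds extend to deep networks, with layer errors weighted by Lipschitz constants.

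Finding these students requires only local optimization. We randomize the $\ell_1$ penalty on the scaling factors, and add a shared factor and a norm penalty. With high probability, *every* stationary point whose objective is at most the teacher's is then narrow and accurate. The loss may be nonconvex and nonsmooth, provided it is Lipschitz in a compressible seminorm. The generator is assumed to solve its maximization exactly.

## 1 Introduction

A trained network often has to be compressed by someone who cannot see its training data. Zhu, Xu, Shafahi, Shu, Ghiasi and Goldstein [ZXS+20] treat this as a game. A generator searches for inputs on which a compact student disagrees with the teacher. The student removes the disagreement while its weights are binarized, or while an $\ell_1$ penalty drives its scaling factors to zero. In their experiments the students come close to those trained with data, although the synthetic images do not resemble real ones.

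Their analysis bounds a duality gap for convex-concave objectives, and proves convergence to stationary points under smoothness and a two-sided Polyak–Łojasiewicz (PL) condition. They note that their networks violate the convexity and smoothness assumptions. They leave open why the process should reach a solution that works on real data, and they ask whether one "universal" lottery ticket can serve both with and without data.

These questions have two parts: how much worse a student must be when it is built without data, and whether local optimization can find the best such student.

### Contributions

- **The price of pruning without data.** We compare against any data-aware method that compresses all bounded reweightings of a layer, whether by pruning, by a bit encoding or by a continuous encoding. A list of $n$ data-free students loses a factor $O(1+D/n)$ in squared error, and $K$ times more width divides this loss by $K$ (Theorem 5.3). For one layer and $D\le Kk$, the dependence on all three parameters is optimal in the worst case (Theorem 5.4).
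- **The price of binarization.** The factor $1+D/n$ is also tight for binary quantization with a fixed fraction of full-precision weights. If all $m$ weights must be binary, our error bound loses a further $O(\log m)$.
- **No bad stationary points below the teacher.** For a randomized version of the pruning objective, with high probability, every stationary point with objective at most the teacher's attains the best worst-case width and error for the seminorm in which the loss is Lipschitz. This holds up to absolute constants if the path norm may double (Theorem 4.3). No convexity, smoothness or PL condition is used, and the result covers pruning all blocks of a deep ReLU network jointly.
- **Universal tickets.** On a finite input domain $X$, a list of $\lceil\ln|X|\rceil$ tickets computed without data suffices. For every data distribution, half of them are within constant factors of the data-aware benchmark.

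We assume throughout that the generator's maximization is solved exactly, and we do not bound its running time. Constants are not optimized.

## 2 Related Works

**Data-free Compression.** Adversarial data-free distillation was introduced in [MS19], and the $\ell_1$ penalty on scaling factors comes from [LLS+17]. Guarantees for all inputs have been obtained by sensitivity sampling [MOB+20], by discrepancy methods for shallow ReLU networks [Sie23], and by a layerwise construction for deep networks [WWZ26]. These works give rates for particular constructions. We are not aware of an earlier tight comparison with arbitrary data-aware compression. The minimax theorem does give a random student matching the worst-case data-aware error. By itself it controls neither the number of students in the mixture nor the error of a single one.

**Sparse Approximation and Regularization.** The orthogonal greedy algorithm matches the entropy numbers of the convex hull of a dictionary [LS24]. That result concerns linear models in a Hilbert space, which here means a known data distribution. Local minimizers of nonconvex penalties for shallow networks are studied in [PP22]. Recent optimal sparsifiers use repeated partial coloring [RR26] or global minima of barrier objectives [Fri26]. Random $\ell_1$ weights appear in the randomized lasso [MB10], and linear programs with random costs in [DFM86]. Theorem 4.3 differs in covering all first-order stationary points below the teacher, for all losses that are Lipschitz in a given seminorm.

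**Borrowed Techniques.** Our quantization step is the random linear objective of Eldan and Singh [ES18], analyzed here for nonconvex losses. Replacing a random vector by a Gaussian with the same second moments follows Bansal's rounding of vector colorings [Ban10]; see also [DGLN19]. For fully binarizing one scalar linear layer, his method loses $\sqrt{\log m}$ where ours loses $\log m$. Our update of the reference distribution is multiplicative weights [FS99]. Lemma A.1 is a Sauer–Shelah lemma for volumes in the spirit of [RV06]. Lemma A.2 is an analogue of the link between universal coding and the Wills functional in [Mou23].

**Lottery Ticket Hypothesis.** Winning tickets were introduced in [FC19], and [ZXS+20] observed that supervised tickets help data-free training. In this paper a ticket is a subnetwork of the teacher together with its trained scaling factors.

## 3 Data-free Quantization and Pruning

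### 3.1 Data-free via Adversarial Training

Inputs lie in a compact set $X$. A network is a composition of blocks
$$B_l(z;s)=f_{l0}(z)+\sum_{j=1}^{m_l}s_jf_{lj}(z),\qquad l=1,\dots,L,$$
where the $f_{lj}$ are fixed continuous maps between Euclidean spaces and only $s$ is trained. For pruning, $f_{lj}$ is the contribution of one neuron or filter, and the teacher $T$ has $s=\mathbf 1$. For quantization, $s_j\in[-1,1]$ is one weight, with the binary scale absorbed into $f_{lj}$. The term $f_{l0}$ allows skip connections. We write $|\cdot|$ for the Euclidean norm and $\sigma$ for the ReLU.

Fix a reference distribution $\nu$ on $X$, such as uniform noise. The generator chooses a distribution $\mu$ with finite KL divergence from $\nu$. Its payoff against a student $S$ is $\mathcal D_\nu(S-T)$, where
$$\mathcal D_\nu(f)=\sup_\mu\left(\frac{\mathbb E_\mu|f(x)|^2}{1+\mathrm{KL}(\mu\|\nu)}\right)^{1/2}.\tag{1}$$
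This is a seminorm on bounded measurable functions.

Below, $s\in\mathbb R^m$ collects the coefficients being trained and $h(s)$ is the student's loss. It may be (1), the largest discrepancy over all inputs, or a supervised loss.

### 3.2 Quantization via a Random Tilt

One round freezes the weights that are already $\pm1$. Let $U$ be the remaining set and $p=|U|$. Draw independent $\gamma_j$ uniformly from $[-1,1]$. Starting from the current weights, descend on
$$F_q(s)=\frac{\lceil p/4\rceil}{2^{13}\epsilon}\,h(s)+\sum_{j\in U}\gamma_js_j,\qquad s_U\in[-1,1]^U.\tag{2}$$

### 3.3 Pruning via Randomized Sparse Regularization

Fix neuron sizes $c_j>0$ with $\sum_jc_j=1$, and let $|s|_c=\sum_jc_j|s_j|$. For ReLU neurons the natural choice makes $|s|_c$ the path norm relative to the teacher's.

Write $s=\theta\mathbf 1+a$, where $\theta$ is one scaling factor shared by all neurons. Draw independent exponential variables $\gamma_j$ of mean one. For an integer $k\ge1$, $\epsilon>0$, $\tau\in(0,1]$ and $M=201k$, define
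$$F(\theta,a)=\frac k\epsilon\big(h(\theta\mathbf 1+a)-h(\mathbf 1)\big)_++M|\theta|+\sum_j\gamma_j|a_j|+\frac M\tau\big(|\theta|+|a|_c-1\big)_+.\tag{3}$$
Training starts at the teacher $(\theta,a)=(1,0)$, where $F=M$. Because of the shared factor, this starting value does not grow with the teacher's width.

### 3.4 The Benchmark

Let $\|\cdot\|$ be a seminorm on $\mathbb R^m$ that measures the effect of changing $s$. A *reweighting* is a vector $w\ge0$ with $|w|_c\le1$. We call the seminorm *$(k,\epsilon)$-compressible* if at least one of the following holds.

- **(P)** Every reweighting $w$ is within $\epsilon$ of a vector with at most $k$ nonzero entries, all in the support of $w$.
- **(B)** The reweightings can be covered by $2^k$ sets of diameter at most $2\epsilon$.
- **(R)** Some continuous map from the reweightings to $\mathbb R^k$ has fibers of diameter at most $2\epsilon$.

Condition (P) describes pruning. Conditions (B) and (R) hold for any encoding with error $\epsilon$ into $k$ bits or $k$ continuous parameters, whatever the decoder.

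The seminorm is *$(k,\epsilon)$-redundant* if every set of $k$ coordinates supports a vector $\xi\ne0$ with $\|\xi\|\le\epsilon|\xi|_c$.

**Lemma 3.1.** *A $(k,\epsilon)$-compressible seminorm is $(3k,16\epsilon)$-redundant.*

For quantization, the seminorm is *$\epsilon$-balanced* if, for every $r$, every set of $r$ coordinates supports some $\xi\ne0$ with $\|\xi\|\le\epsilon\|\xi\|_1/r$. Equivalently, it is $(r,\epsilon m/r)$-redundant for all $r$ with $c_j=1/m$.

## 4 Convergence Analysis

We describe the points to which a descent method can converge. Stationarity is in the sense of Clarke, including the normal cone of the cube for (2). Proofs are in Appendix A.

**Assumption 4.1 (Lipschitz loss).** The loss $h$ is continuous, and $|h(s)-h(s')|\le\|s-s'\|$ for all $s,s'\in\Omega$. For quantization, $\Omega$ is a neighborhood of $[-1,1]^m$. For pruning, $\Omega=\{s:|s|_c<1+2\tau\}$.

### 4.1 Data-free Quantization

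**Theorem 4.2.** *Let $\|\cdot\|$ be $\epsilon$-balanced. With probability at least $1-2^{-p}$, the following holds for all $h$ satisfying Assumption 4.1. Every stationary point of (2) has at most $p/2$ non-binary weights. If its objective is at most the starting value, then $h$ has increased by at most $2^{16}\epsilon$.*

### 4.2 Data-free Pruning

Call a point *$\delta$-stationary* if the convex hull of the subgradients of $F$ within Euclidean distance $\delta$ contains a vector with all entries in $[-1/m,1/m]$. Stationary points are $0$-stationary. For $\delta>0$, this is the kind of point that descent methods for Lipschitz functions reach in polynomially many gradient evaluations [DDL+22].

**Theorem 4.3 (Stationary points are narrow and accurate).** *Let $\|\cdot\|$ be $(k,\epsilon)$-redundant. With probability at least $1-e^{-3k}$, the following holds for all $h$ satisfying Assumption 4.1 and all $\delta\in[0,\tau/2]$. Every $\delta$-stationary point of (3) with $F\le M$ satisfies*
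$$|\theta|\le\delta,\qquad\#\{j:|a_j|>\delta\}\le8k\big(20+\log_2\tfrac1\tau\big),$$
$$h(\theta\mathbf 1+a)\le h(\mathbf 1)+201\epsilon,\qquad|\theta|+|a|_c\le1+\tau.$$

At an exact stationary point the shared factor vanishes, so the student is the sparse vector $a$. By Lemma 3.1, for $\tau=1$ it matches each of (P), (B) and (R) up to constants.

Redundancy is necessary for such a worst-case guarantee. If it fails on a set $J$ of size $k$, then the reweighting $w_j=1/(kc_j)$ on $J$ cannot be pruned to $k/2$ of its neurons with error $\epsilon/2$.

The theorem allows all blocks of a deep network to be pruned together. Consider $L\ge2$ blocks
$$z\mapsto\kappa z+\sum_js_ju_j\sigma(\langle w_j,z\rangle),$$
with nonzero $u_j,w_j$, and with $\kappa=0$ (plain) or $\kappa=1$ (residual). Let $R=\sum_j|u_j||w_j|$, summed over all blocks. Put $c_j=|u_j||w_j|/R$ and $\Lambda=e^3(\kappa+R/L)^{L-1}$.

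**Corollary 4.4.** *Suppose that any $k$ neurons of one block support some $\xi\ne0$ with*
$$\max_{|z|\le1}\Big|\sum_j\xi_ju_j\sigma(\langle w_j,z\rangle)\Big|\le\epsilon\sum_j|\xi_j||u_j||w_j|.$$
*This always holds with $\epsilon=4/\sqrt k$. Use (3) with $h(s)=\max_{|x|\le1}|S(x;s)-T(x)|$, with $\tau=1/L$, and with $(Lk,\Lambda R\epsilon)$ in place of $(k,\epsilon)$. With probability at least $1-e^{-3Lk}$, every stationary point with $F\le M$ has at most $8Lk(20+\log_2L)$ neurons in total and error at most $201\Lambda R\epsilon$ on the unit ball.*

The same draw of $\gamma$ also works for every supervised loss on the unit ball that is $1$-Lipschitz in the network output.

## 5 Data-free Lottery Tickets

Corollary 4.4 assumes redundancy uniformly over inputs. We now assume only what a method with data can achieve.

Let the teacher's blocks after block $l$ compose to a $\Lambda_l$-Lipschitz map, with $\Lambda_l>0$ and $\Lambda_L=1$. Let $Z_l$ be the set of inputs that block $l$ can receive when earlier blocks have $|s|_c\le1+\tau$ (pruning) or weights in $[-1,1]$ (quantization). In particular $Z_1=X$. A *dataset* for block $l$ is a finitely supported distribution $\pi$ on $Z_l$. It defines the seminorm
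$$\|\xi\|_\pi=\Big(\mathbb E_{z\sim\pi}\big|\textstyle\sum_j\xi_jf_{lj}(z)\big|^2\Big)^{1/2}.$$

**Assumption 5.1 (Compressible with data).** For each block $l$ and each dataset $\pi$, the seminorm $\|\cdot\|_\pi$ is $(k_l,\epsilon_l)$-compressible. The method may depend on $\pi$ arbitrarily.

**Assumption 5.2 (Binarizable with data).** For each block $l$, dataset $\pi$ and $s\in[-1,1]^{m_l}$, some $q\in\{\pm1\}^{m_l}$ agrees with the binary entries of $s$ and has $\|q-s\|_\pi\le\epsilon_l$.

Take $\epsilon_l>0$ and put $\mathcal E=\sum_l\Lambda_l\epsilon_l$, the usual layerwise error bound. For one block, $\mathcal E=\epsilon_1$. Choose integers $n,K,t\ge1$ and set
$$\rho=10^4\,\mathcal E/\sqrt K\quad\text{(pruning)},\qquad\rho=2^{18}\,t\,\mathcal E\quad\text{(quantization)}.$$
Start with $\nu_1=\nu$, and do the following for $i=1,\dots,n$.

1. Copy the teacher and process blocks $l=1,\dots,L$ in order, using the end-to-end loss $h=\mathcal D_{\nu_i}(S-T)$.
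   - To prune block $l$, descend on (3) with parameters $(3Kk_l,\ 48\Lambda_l\epsilon_l/\sqrt K)$.
   - To quantize it, run $t$ rounds of (2) with $\epsilon=3\Lambda_l\epsilon_l$.
2. End each descent at any stationary point whose objective is at most the starting value. If the conclusion of Theorem 4.2 or 4.3 fails there, redraw $\gamma$ and repeat that descent.
3. Call the resulting student $S_i$, and set $d\nu_{i+1}\propto\exp(|S_i-T|^2/\rho^2)\,d\nu_i$.

The procedure uses no data and never calls the data-aware method.

**Theorem 5.3 (Upper bound).** *Suppose Assumption 5.1 holds for pruning, or Assumption 5.2 for quantization. Each descent succeeds with probability at least $1/2$. In block $l$, each pruned student has at most $24Kk_l(20+\log_2\frac1\tau)$ neurons, and each quantized student has at most $2^{-t}m_l$ non-binary weights. For every distribution $\mu$ on $X$,*
$$\frac1n\sum_{i=1}^n\mathbb E_\mu|S_i(x)-T(x)|^2\le\rho^2\Big(1+\frac{\mathrm{KL}(\mu\|\nu)}n\Big).\tag{4}$$

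Let $X$ be finite and $\nu$ uniform, so that $\mathrm{KL}(\mu\|\nu)\le\ln|X|$ for every $\mu$. A single student then has error at most $\rho\sqrt{1+\ln|X|}$ at every input. With $n\ge\ln|X|$, at least half of the students have root mean squared error at most $2\rho$ on any given distribution.

Bound (4) also shows why the reference noise need not resemble the data. A direct change of measure would multiply the squared error by the density ratio $\sup d\mu/d\nu$. Here the cost is only logarithmic in that ratio.

**Theorem 5.4 (Lower bound).** *Let $X=\{\pm1\}^m$, let $\nu$ be uniform, and let $n\ge1$.*

*(a) Let $m=2Kk$, $c_j=1/m$ and $T(x)=\frac1m\sum_j\sigma(x_j)$. Assumption 5.1 holds with $k$ neurons and $\epsilon=k^{-1/2}$. Take any $n$ students that each keep at most $Kk$ of the teacher's neurons, and any $0\le D\le Kk$. There is a $\mu$ with $\mathrm{KL}(\mu\|\nu)\le D$ on which every student has mean squared error at least*
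$$\frac{\epsilon^2}{32K}\Big(1+\frac Dn\Big).$$

*(b) Let $m$ be even and $T(x)=\sum_js_jx_j$ with $|s_j|\le\frac12$. Assumption 5.2 holds with $\epsilon=\sqrt m$. Take any $n$ students with at least half of their weights binary, and any $0\le D\le m/2$. The same conclusion holds with the bound $\frac{\epsilon^2}{16}(1+\frac Dn)$.*

Thus a single data-free ticket cannot in general come within constant factors of the data-aware benchmark, while a list of length $D$ can.

One more example shows why we use unequal penalties, and why Assumption 5.1 covers reweightings of the teacher.

**Proposition 5.5.** *Let $m\ge4$, $X=\{\mathbf 1-e_i:i\le m\}\subset\mathbb R^m$, $f_j(x)=\sigma(x_j)/m$ and $c_j=1/m$.*

*(a) The uniform seminorm is $(k,1/k)$-redundant for every even $k$. Yet for any $\beta,\gamma>0$, every minimizer of $\beta\max_x|S-T|+\gamma\|s\|_1$ keeps all neurons or none.*

*(b) On every distribution, one rescaled neuron approximates $T$ with root mean squared error at most $m^{-1/2}$. Yet every student with $K<m$ neurons has uniform error at least $1/(4K)$.*

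By (b), if only the teacher itself is compressible with data, the price for a single student can be exponential in $\ln|X|$.

## 6 Conclusion

We compared data-free compression with data-aware methods that handle all reweightings of a layer. In the ranges of Theorem 5.4, the worst-case cost of having no data is a factor $\Theta(1+D/n)$ in squared error. This holds for pruning, and for binarization with a fixed fraction of full-precision weights. Given an exact generator, descent to any stationary point of our randomized objectives attains it. We do not know whether the extra factor for full binarization is necessary, or what can be guaranteed for deep networks with a computationally bounded generator.

## Appendix A: Proofs for the Convergence Analysis

At a stationary point, a subgradient of the loss must cancel the random coefficient $\gamma_j$ on every surviving coordinate. We show that the set of possible subgradients has too little volume to do so on many coordinates.

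### A.1 Key Lemmas

Let $A\subset\mathbb R^m$ be nonempty, compact and convex. For $I\subseteq[m]$, let $A_I$ be its projection onto the coordinates in $I$. Let $\mathrm{vol}(A_I)$ be the $|I|$-dimensional volume, with $\mathrm{vol}(A_\emptyset)=1$. Define
$$W(A)=\sum_{I\subseteq[m]}\mathrm{vol}(A_I).$$
Adding a segment to a convex set increases its volume by the segment's length times the volume of the projection along it. Therefore
$$\mathrm{vol}(A_I+[0,\ell]^I)=\sum_{J\subseteq I}\ell^{|I\setminus J|}\,\mathrm{vol}(A_J),\qquad W(A)=\mathrm{vol}(A+[0,1]^m).\tag{5}$$

**Lemma A.1 (Shattering).** *Fix $\ell_j>0$. Call $J$ shattered if $A_J$ contains a translate of $\prod_{j\in J}[0,\ell_j]$. Then*
$$\mathrm{vol}(A_I)\le\sum_{J\subseteq I\text{ shattered}}\mathrm{vol}(A_J)\prod_{j\in I\setminus J}\ell_j.$$

*Proof.* For a compact convex $B$, let $E_jB=\{b:b+[0,\ell_j]e_j\subseteq B\}$, and let $P_jB$ be the projection deleting coordinate $j$. Both sets are convex. Each fiber of $B$ in direction $j$ is an interval, so
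$$\mathrm{vol}(B)\le\mathrm{vol}(E_jB)+\ell_j\,\mathrm{vol}(P_jB).$$
Apply this to $A_I$ for each $j\in I$ in turn. We obtain one term $\mathrm{vol}(B^J)\prod_{j\in I\setminus J}\ell_j$ for each $J\subseteq I$, where $B^J$ results from applying $E_j$ for $j\in J$ and $P_j$ otherwise. By induction, $B^J+\prod_{j\in J}[0,\ell_j]\subseteq A_J$. Hence $B^J\subseteq A_J$, and $B^J$ is empty unless $J$ is shattered. ∎

**Lemma A.2 (Contraction).** *For $j\in[m]$ and $t\in\mathbb R$, let $p_j(\cdot;t)$ be a probability density for Lebesgue or counting measure. Suppose $p_j(\cdot;t)$ and $p_j(\cdot;t')$ are within $|t-t'|$ in total variation. Then for every countable $A'\subseteq A$,*
$$\int\sup_{a\in A'}\prod_jp_j(y_j;a_j)\,dy\le W(A).$$

*Proof.* Consider one coordinate and $t_1\le\dots\le t_r$. Bounding a maximum by its first term plus the positive increments gives
$$\int\max_ip(y;t_i)\,dy\le1+\sum_{i<r}\min\{1,t_{i+1}-t_i\}=\int\max_i1_{[t_i,t_i+1]}(y)\,dy.$$
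For weights $v_i\ge0$, we have $\max_iv_ip(y;t_i)\le\int_0^\infty\max_{i:v_i>v}p(y;t_i)\,dv$, with equality when the densities are indicators. Thus
$$\int\max_iv_ip(y;t_i)\,dy\le\int\max_iv_i1_{[t_i,t_i+1]}(y)\,dy.$$
For finite $A'$, use this to replace the densities by indicators one coordinate at a time, treating the other factors as weights. The result is $\mathrm{vol}(A'+[0,1]^m)\le W(A)$. Monotone convergence gives the countable case. ∎

**Lemma A.3 (Squaring).** *If $\|a\|_1\le N$ on $A$, then $W(A)^2\le e^{16eN}\,W(16eA)$.*

*Proof.* We first show that
$$\mathrm{vol}(A_I)\le(2e)^{|I|}\max_{a\in A}\prod_{j\in I}|a_j|.\tag{6}$$
Take a closed orthant that meets $A_I$ in positive volume, and let $a^*$ maximize the product on the intersection. First-order optimality gives $\sum_{j\in I}|a_j|/|a_j^*|\le|I|$ there. This simplex has volume $\frac{|I|^{|I|}}{|I|!}\prod_j|a_j^*|\le e^{|I|}\prod_j|a_j^*|$. Summing over the orthants proves (6).

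Next let $a,b\in A$, and put $z(t)=\frac{a+b}2+\frac{a-b}2\cos t\in A$. The average of $\ln|u+v\cos t|$ over $[0,\pi]$ is $\ln\frac{|v|}2$ if $|u|\le|v|$, and $\ln\frac{|u|+\sqrt{u^2-v^2}}2$ otherwise. So the average of $\ln|z_j(t)|$ is at least $\ln(\max\{|a_j|,|b_j|\}/4)$. For any $I,I'$, some $t$ therefore satisfies
$$\prod_{j\in I}|z_j(t)|\prod_{j\in I'}|z_j(t)|\ge4^{-|I|-|I'|}\prod_{j\in I}|a_j|\prod_{j\in I'}|b_j|.$$
Together with (6), this gives
$$\mathrm{vol}(A_I)\,\mathrm{vol}(A_{I'})\le\max_{z\in A}\prod_j(8e|z_j|)^{\omega_j},\qquad\omega=1_I+1_{I'}.$$
Each $\omega$ arises from at most $\prod_j2^{\omega_j}/\omega_j!$ pairs $(I,I')$. Hence
$$W(A)^2\le\sum_{\omega\in\mathbb N^m}\max_{z\in16eA}\prod_j\frac{|z_j|^{\omega_j}}{\omega_j!}\le e^{16eN}\sum_{\omega\in\mathbb N^m}\max_{z\in16eA}\prod_j\frac{e^{-|z_j|}|z_j|^{\omega_j}}{\omega_j!}.$$
Poisson laws with means $|t|$ and $|t'|$ are within $|t-t'|$ in total variation. Lemma A.2, applied to a countable dense subset of $16eA$, bounds the last sum by $W(16eA)$. ∎

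In the next two lemmas, $\|\cdot\|$ is $(k,\epsilon)$-redundant and
$$\mathcal G=\Big\{g:\langle g,\xi\rangle\le\tfrac k\epsilon\|\xi\|\text{ whenever }\langle c,\xi\rangle=0\Big\},\qquad\mathcal G(N)=\{g\in\mathcal G:\|g\|_1\le N\}.$$
The set $\mathcal G$ is closed, convex, symmetric, and invariant under adding multiples of $c$.

**Lemma A.4 (Volume of the gradients).** *For $N\ge k$, we have $W(\mathcal G(N))\le(256N/k)^{4k}$.*

*Proof.* Let $A=\mathcal G(N)$ and $\ell_j=3kc_j$. A set $J$ with $|J|\ge2k$ supports two nonzero vectors with disjoint supports that satisfy $\|\xi\|\le\epsilon|\xi|_c$. Some nonzero combination $\xi$ of them has $\langle c,\xi\rangle=0$, and it satisfies the same inequality. The functional $\langle\cdot,\xi\rangle$ varies by at most $2k|\xi|_c$ on $A$, but by $3k|\xi|_c$ on $\prod_{j\in J}[0,\ell_j]$. So $J$ is not shattered.

Summing Lemma A.1 over $I$ gives, for every $u\ge1$,
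$$W(A)\le\prod_j(1+\ell_j)\sum_{|J|<2k}\mathrm{vol}(A_J)\le e^{3k}u^{2k}\,W(A/u).\tag{7}$$
Take $u=16eN/k$. Lemma A.3 applied to $A/u$, followed by (7), gives
$$W(A/u)^2\le e^k\,W\big(\tfrac kNA\big)\le e^k\,W(A)\le e^{4k}u^{2k}\,W(A/u).$$
Thus $W(A/u)\le e^{4k}u^{2k}$. Now (7) gives $W(A)\le e^{7k}u^{4k}\le(256N/k)^{4k}$. ∎

**Lemma A.5 (Random thresholds).** *Let the $\gamma_j$ be independent exponentials of mean one.*

*(i) Fix $N\ge200k$ and $b\ge0$ with $\|b\|_1\le N/4$. With probability at least $1-e^{-6k}$, every $g\in\mathcal G$ with $g\le\gamma+b$ and $\langle g,\mathbf 1\rangle\ge0$ has $\|g\|_1<N$.*

*(ii) Fix $N\ge k$ and $r>0$. With probability at least $1-e^22^{-r}(256N/k)^{4k}$, every $g\in\mathcal G(N)$ has fewer than $r$ indices with $|g_j-\gamma_j|\le1/m$.*

*Proof.* (i) Let $A'$ be a countable dense subset of $\mathcal G(N)$. Apply Lemma A.2 with $p_j(\cdot;t)$ the density of $(t-b_j)_++\gamma_j$. It gives
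$$\mathbb E\sup_{g\in A'}e^{\|(g-b)_+\|_1}\,1[g\le\gamma+b]\le W(\mathcal G(N)).$$
A vector violating (i) can be scaled down so that $\|g\|_1=N$. Then $\|g_+\|_1\ge N/2$, so $\|(g-b)_+\|_1\ge N/4$. Shrinking $g$ slightly makes $g\le\gamma+b$ strict, since $\gamma>0$ almost surely. By density, the supremum is then at least $e^{N/4}$. Markov's inequality and Lemma A.4 bound the probability by $e^{-N/4}(256N/k)^{4k}$, which is at most $e^{-6k}$ for $N\ge200k$.

(ii) Let $A=\mathcal G(N)+[-\frac1m,\frac1m]^m$. The density of $\gamma_I$ is at most one. So the expected number of sets $I$ with $\gamma_I\in A_I$ is at most $W(A)$. By (5), $W(A)\le(1+\frac2m)^mW(\mathcal G(N))$. A vector violating (ii) produces at least $2^r$ such sets. Apply Markov's inequality and Lemma A.4. ∎

### A.2 Main Proofs

**Proof of Lemma 3.1.** Let $|J|=3k$, and let $w_j=1/(3kc_j)$ on $J$ and $0$ elsewhere.

Under (P), subtract from $w$ its sparse approximation. The difference $\xi$ is supported on $J$, with $|\xi|_c\ge2/3$ and $\|\xi\|\le\epsilon$.

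Under (B), one of the sets contains at least $2^{2k}$ of the restrictions of $w$ to subsets of $J$. A Hamming ball of radius $|J|/8$ has at most $2^{0.55|J|}<2^{2k}$ points. So two of these restrictions differ in more than $|J|/8$ places. Their difference has $|\xi|_c\ge1/8$ and $\|\xi\|\le2\epsilon$.

Under (R), let $E$ be the map. The function $\xi\mapsto E(\xi_+)-E(\xi_-)$ is odd and continuous on $\{\xi\in\mathbb R^J:|\xi|_c=1\}$, a sphere of dimension at least $k$. It has a zero by the Borsuk–Ulam theorem, and there $\|\xi\|\le2\epsilon$. ∎

**Proof of Theorem 4.2.** Let $r=\lceil p/4\rceil$ and $\beta=r/(2^{13}\epsilon)$. Every subgradient of $\beta h$ in the free coordinates lies in the compact symmetric set
$$G=\{g\in\mathbb R^U:\langle g,\xi\rangle\le\beta\|\xi\|\text{ for all }\xi\in\mathbb R^U\}.$$
If $I$ is the set of non-binary coordinates of a stationary point, then $\gamma_I\in G_I\cap[-1,1]^I$.

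Any $r$ coordinates support a $\xi\ne0$ for which $\langle\cdot,\xi\rangle$ varies by at most $2\beta\epsilon\|\xi\|_1/r=2^{-12}\|\xi\|_1$ on $G$. So with $\ell_j=2^{-11}$, every shattered set has size less than $p/4$. For $|I|>p/2$, Lemma A.1 applied to $G_I\cap[-1,1]^I$ gives
$$\Pr[\gamma_I\in G_I]\le\sum_{J\subseteq I,\ |J|<p/4}2^{-12(|I|-|J|)}\le2^p\,2^{-3p}.$$
A union bound over $I$ gives failure probability at most $2^{-p}$.

The linear term of (2) varies by at most $2p$ on the cube. If $F_q$ has not increased, then $h$ has increased by at most $2p/\beta\le2^{16}\epsilon$. ∎

**Proof of Theorem 4.3.** All terms of (3) are nonnegative, so $F\le M$ gives the bounds on $h$ and on $|\theta|+|a|_c$. For the other two claims, we work on three events from Lemma A.5:

1. part (i) with $b=\frac1m\mathbf 1$ and $N=200k$;
2. part (i) with $b=\frac1m\mathbf 1+\frac M\tau c$ and $N=808k/\tau$;
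3. part (ii) with $N=1024k/\tau$ and $r=4k(20+\log_2\frac1\tau)$.

They do not depend on $h$. Their total failure probability is at most $2e^{-6k}+e^22^{-8k}\le e^{-3k}$.

Moving by at most $\delta$ changes $|\theta|+|a|_c$ by at most $\sqrt2\delta<\tau$, so Assumption 4.1 applies at all such points. By the sum and chain rules, each subgradient of $F$ there has the form
$$\Big(\langle g,\mathbf 1\rangle+(M+\lambda)v_0,\ \big(g_j+(\gamma_j+\lambda c_j)v_j\big)_{j}\Big).$$
Here $g\in\mathcal G$, $\lambda\in[0,M/\tau]$ and $v_0,v_j\in[-1,1]$. Moreover $v_0=\mathrm{sign}(\theta)$ if $|\theta|>\delta$, and $v_j=\mathrm{sign}(a_j)$ if $|a_j|>\delta$.

Take the convex combination given by $\delta$-stationarity, and let $g\in\mathcal G$ and $\lambda\in[0,M/\tau]$ now denote the averaged values. Then
$$|g_j|\le\gamma_j+\lambda c_j+\tfrac1m\quad\text{for all }j,\tag{8}$$
$$\big||g_j|-\lambda c_j-\gamma_j\big|\le\tfrac1m\quad\text{if }|a_j|>\delta,\tag{9}$$
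$$|\langle g,\mathbf 1\rangle|\ge M+\lambda-1\quad\text{if }|\theta|>\delta.\tag{10}$$
These statements are unchanged by $g\mapsto-g$, so assume $\langle g,\mathbf 1\rangle\ge0$.

*The shared factor.* Suppose $|\theta|>\delta$. The vector $g'=g-\lambda c$ lies in $\mathcal G$. By (8) and (10), it satisfies $g'\le\gamma+\frac1m\mathbf 1$ and $\langle g',\mathbf 1\rangle\ge M-1\ge200k$. This contradicts the first event.

*The width.* By (8) and the second event, $\|g\|_1<808k/\tau$. So both $g-\lambda c$ and $-g-\lambda c$ lie in $\mathcal G(1024k/\tau)$. If $|a_j|>\delta$, then by (9) one of these two vectors has its $j$th entry within $1/m$ of $\gamma_j$. By the third event, there are fewer than $2r$ such indices. ∎

**Proof of Corollary 4.4.** Let $\|\xi\|_{(l)}$ be the left side of the hypothesis for block $l$, and put $\|\xi\|=\Lambda\sum_l\|\xi\|_{(l)}$. Any $Lk$ neurons include $k$ from one block, so this seminorm is $(Lk,\Lambda R\epsilon)$-redundant.

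Block $i$ fixes the origin and has Lipschitz constant at most $\kappa+R_i$, where $R_i=\sum_j|s_j||u_j||w_j|$ over that block. By homogeneity, changing only block $l$ by $\xi$ changes the output on the unit ball by at most $\|\xi\|_{(l)}\prod_{i\ne l}(\kappa+R_i)$. On $\Omega$, the AM–GM inequality bounds the product by
$$\Big(\kappa+\frac{(1+2/L)R}{L-1}\Big)^{L-1}\le\Lambda.$$
Subdivide a segment in the open convex set $\Omega$ into short pieces, and change one block at a time on each piece. This proves Assumption 4.1, so Theorem 4.3 applies.

It remains to check $\epsilon=4/\sqrt k$. Normalize $u_j,w_j$ to unit vectors and take random signs $\xi_j$. For a $\Gamma$-Lipschitz function $\varphi$ of two variables, [Mau16] gives
$$\mathbb E\sup_y\sum_j\xi_j\varphi(y_j)\le\sqrt2\,\Gamma\;\mathbb E\sup_y\sum_j(\xi_{j1}y_{j1}+\xi_{j2}y_{j2}),$$
with independent signs on the right. Take $y_j=(\langle u_j,v\rangle,\langle w_j,z\rangle)$ for $|v|,|z|\le1$. Take $\varphi(\alpha,\beta)=\alpha\sigma(\beta)$, which is $\sqrt2$-Lipschitz on $[-1,1]^2$. The right side is then at most $4\sqrt k$, while $\sum_j|\xi_j|=k$. ∎

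## Appendix B: Proofs for Data-free Lottery Tickets

### B.1 Key Lemma

We use the Donsker–Varadhan formula: for bounded measurable $\varphi$,
$$\ln\mathbb E_\nu e^\varphi=\sup_\mu\big\{\mathbb E_\mu\varphi-\mathrm{KL}(\mu\|\nu)\big\}.\tag{11}$$

**Lemma B.1 (From datasets to the generator).** *Suppose $\|\cdot\|_\pi$ is $(k,\epsilon)$-redundant for every dataset $\pi$ on $Z_l$. Then for every measurable $z:X\to Z_l$, every $\nu$ and every integer $K\ge1$, the seminorm*
$$\|\xi\|=\mathcal D_\nu\Big(\sum_j\xi_jf_{lj}(z(\cdot))\Big)$$
*is $(Kk,\,3\epsilon/\sqrt K)$-redundant.*

*Proof.* Fix a set $J$ of $k$ coordinates. Let $Q_z$ be the Gram matrix of $(f_{lj}(z))_{j\in J}$. Let $\mathcal C$ be the compact convex hull of $\{\xi\xi^\top:\xi\in\mathbb R^J,\ |\xi|_c=1\}$. By hypothesis, $\min_{\Sigma\in\mathcal C}\langle Q,\Sigma\rangle\le\epsilon^2$ for every $Q$ in the convex hull of the $Q_z$. The minimax theorem gives one $\Sigma\in\mathcal C$ with $\langle Q_z,\Sigma\rangle\le\epsilon^2$ for all $z\in Z_l$. Writing $\Sigma=\mathbb E\,\xi\xi^\top$, we also have
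$$\sum_jc_j\sqrt{\Sigma_{jj}}\ge\mathbb E|\xi|_c=1.$$

Now split any $Kk$ coordinates into $K$ such sets. Let $\zeta$ be the centered Gaussian vector with independent blocks having these covariances. Then $\mathbb E|\zeta|_c\ge K\sqrt{2/\pi}$.

For each $x$, the Gaussian vector $Y(x)=\sum_j\zeta_jf_{lj}(z(x))$ has $\mathbb E|Y(x)|^2\le V:=K\epsilon^2$. Diagonalizing its covariance and using convexity gives $\mathbb E\exp(|Y(x)|^2/(4V))\le\sqrt2$.

Let $H=\ln\mathbb E_{x\sim\nu}\exp(|Y(x)|^2/(4V))\ge0$. By Jensen's inequality, $\mathbb EH\le\ln\sqrt2$. By (11), $\|\zeta\|^2\le4V(1+H)$. Therefore
$$\mathbb E\|\zeta\|\le2\sqrt{1+\ln\sqrt2}\,\sqrt K\epsilon<3\sqrt{2/\pi}\,\sqrt K\epsilon\le\frac{3\epsilon}{\sqrt K}\,\mathbb E|\zeta|_c.$$
Some outcome has $\|\zeta\|<\frac{3\epsilon}{\sqrt K}|\zeta|_c$, and this outcome is nonzero. ∎

### B.2 Main Proofs

**Proof of Theorem 5.3.** Consider block $l$ of student $i$. The earlier blocks are fixed and define a map $z:X\to Z_l$. The later blocks are still the teacher's. So $h$ satisfies Assumption 4.1 with
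$$\|\xi\|=\Lambda_l\,\mathcal D_{\nu_i}\Big(\sum_j\xi_jf_{lj}(z(\cdot))\Big).$$
This seminorm is fixed before $\gamma$ is drawn. A stationary point as in step 2 exists, because a global minimizer is one.

For pruning, Lemmas 3.1 and B.1 show that the seminorm is $(3Kk_l,\,48\Lambda_l\epsilon_l/\sqrt K)$-redundant. Theorem 4.3 with $\delta=0$ gives the success probability and the width. It also gives $|s|_c\le1+\tau$, so the next block receives inputs in $Z_{l+1}$. The loss increases by at most $201\cdot48\,\Lambda_l\epsilon_l/\sqrt K$.

For quantization, apply Assumption 5.2 to the vector equal to $0$ on a set $J$ and $1$ elsewhere. This gives $\xi\in\{\pm1\}^J$ with $\|\xi\|_\pi\le\epsilon_l$, so every $\|\cdot\|_\pi$ is $\epsilon_l$-balanced. By Lemma B.1 with $K=1$, the seminorm $\|\cdot\|$ is $3\Lambda_l\epsilon_l$-balanced. By Theorem 4.2, each round succeeds with probability at least $1/2$. A successful round at least halves the number of non-binary weights and increases the loss by at most $3\cdot2^{16}\Lambda_l\epsilon_l$.

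In both cases the loss starts at zero, so summing over the blocks gives $\mathcal D_{\nu_i}(S_i-T)\le\rho$. By (1) and (11),
$$\ln\mathbb E_{\nu_i}\exp(|S_i-T|^2/\rho^2)\le1.$$
These expectations are the normalizing constants in step 3. Multiplying them gives
$$\ln\mathbb E_\nu\exp\Big(\rho^{-2}\sum_{i=1}^n|S_i-T|^2\Big)\le n.$$
A second use of (11) gives (4). ∎

**Proof of Theorem 5.4.** In (a), given a reweighting $w$, sample $k$ neurons in proportion to $w$ and rescale to obtain an unbiased estimate. Its variance is at most $1/k$ at every input, which proves (P). In (b), independent unbiased rounding has variance at most $m$ at every input.

In both cases the error of student $i$ has the form $Y_i+U_i$. Here $Y_i=\sum_{j\in J_i}\xi_{ij}x_j$ with $|J_i|=p$ and $|\xi_{ij}|\ge\alpha$, and $U_i$ depends only on coordinates outside $J_i$.

- In (a), take $p=Kk$ deleted neurons. Since $\sigma(x_j)=(1+x_j)/2$, we have $\alpha=1/(4Kk)$.
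- In (b), take $p=m/2$ binary weights, with $\alpha=1/2$.

Let $b=\sqrt{D/p}\le1$. Let $\mu_i^\pm$ be the product measure with means $\pm b\,\mathrm{sign}(\xi_{ij})$ on $J_i$ and mean zero elsewhere. Its KL divergence from $\nu$ is at most $pb^2=D$. Put
$$\mu_i=\tfrac12(\mu_i^++\mu_i^-),\qquad\mu=\frac12\nu+\frac1{2n}\sum_i\mu_i.$$
By convexity, $\mathrm{KL}(\mu\|\nu)\le D$.

Under both $\nu$ and $\mu_i$, the variable $Y_i$ is symmetric and independent of $U_i$. Also $\mathbb E_\nu Y_i^2\ge\alpha^2p$ and $\mathbb E_{\mu_i}Y_i^2\ge(\alpha pb)^2=\alpha^2pD$. Therefore
$$\mathbb E_\mu(Y_i+U_i)^2\ge\frac{\alpha^2p}2\Big(1+\frac Dn\Big).$$
Substituting $\alpha$ and $p$ gives both bounds. ∎

**Proof of Proposition 5.5.** At the input $\mathbf 1-e_i$, we have $\sum_j\xi_jf_j=\frac1m(\sum_j\xi_j-\xi_i)$.

(a) Balanced signs on $k$ coordinates have uniform seminorm $1/m$ and $|\xi|_c=k/m$. This proves redundancy. Now replace every entry of $s$ by the mean of the entries. This does not increase $\|s\|_1$, and it replaces the error at each input by the mean error. The largest error strictly decreases unless $s$ was already constant. So every minimizer is constant.

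(b) The teacher is the constant $1-1/m$. After rescaling, neuron $i$ equals the teacher except at $\mathbf 1-e_i$, where it vanishes. Some such input has probability at most $1/m$, which gives the first claim.

Suppose a student with $K<m$ neurons has uniform error below $1/(4K)$. Evaluating at $\mathbf 1-e_i$ for a deleted neuron $i$ gives $\frac1m\sum_js_j>1/2$. So $s_j/m>1/(2K)$ for some $j$. The student's values at $\mathbf 1-e_i$ and $\mathbf 1-e_j$ then differ by more than $1/(2K)$. Since the teacher is constant, this is a contradiction. ∎
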